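# Thermodynamics of higher-order quantum processes: Free energy, reversible athermality, and the role of order among copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Badhani, Dhanuja and Das defined a free energy for quantum channels, showed that it governs a reversible resource theory, and asked for its extension to higher-order processes. We give this extension for all finite-dimensional higher-order processes, including those with indefinite causal order, taking all Gibbs preserving higher-order maps as free operations. The relative entropy to the absolutely thermal process is nonadditive already for superchannels, but its regularization satisfies all six of their axioms. It determines the distillation rate however the copies of the process are composed. It also determines the formation rate whenever the copies may be supplied in a definite order, and athermality is then asymptotically reversible. For causally ordered processes we evaluate this free energy as a single-letter concave maximization of a sum of conditional free energies. The assumption of an order cannot be dropped. If the copies may not signal to one another, a classical channel with $d$ inputs can cost arbitrarily close to $d$ times what it yields, and this factor is optimal.

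## I. Introduction

A thermodynamic potential is most useful when a single number gives both what a resource yields and what it costs. The free energy plays this role for quantum states [3]. Badhani, Dhanuja and Das [1, 2] established the analogous statement for channels. Their equilibrium object is the absolutely thermal channel $\mathcal T^\beta$, which discards its input and emits a thermal state. Under Gibbs preserving superchannels, parallel uses of a channel $\mathcal N$ are distilled and formed at the same rate, fixed by $\beta^{-1}D[\mathcal N\|\mathcal T^\beta]$.

States and channels are the first two levels of a hierarchy. Above them lie superchannels, multi-time processes with memory [4, 5], processes with indefinite causal order [6, 7], and transformations between any of these [8]. The extension of free energy to this hierarchy is the first open direction listed in [1]. Following [11], Ref. [2] proposes to use the relative entropy to an absolutely thermal process of the same order.

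Three difficulties arise. The proposed quantity turns out not to be additive. Several copies of a higher-order process can be combined in many inequivalent ways. Finally, an approximation used for formation must satisfy all the causality constraints of the target exactly, although these need not come from a circuit.

| Concept | Channels [1] | Higher-order processes |
|---|---|---|
| Equilibrium | $\mathcal T^\beta$ | $T=\mathbb 1_{\rm in}\otimes\gamma^\beta_{\rm out}$ |
| Relative entropy to equilibrium | Additive | Nonadditive |
| Free energy | $\beta^{-1}D[\mathcal N\Vert\mathcal T^\beta]$ | Regularized; single-letter for combs |
| Distillation rate $\frac\beta2F^\beta$ | Parallel or adaptive uses | Every composition of the copies |
| Formation rate $\frac\beta2F^\beta$ | Parallel uses | Every ordered composition |
| Formation without signalling between copies | Not considered | Can cost more by an unbounded factor |

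*Table I. The theory for channels compared with the results proved here.*

### A. Main Results

We define the free energy $F^\beta[W]$ of a finite-dimensional process $W$ through its regularized relative entropy to the absolutely thermal process. This quantity does not depend on how the copies are composed, and it satisfies the six axioms of [1] (Theorem 1).

Our central result is a second law for the whole hierarchy (Theorem 2). Under Gibbs preserving higher-order maps, the distillation rate is $\frac\beta2F^\beta[W]$ for every composition of the copies and every error in $(0,1)$. The formation rate has the same value whenever the composition allows the copies, or their individual steps, to be supplied in some definite order. No causal order is required inside $W$.

For causally ordered processes, or combs, we remove the regularization (Theorem 3):
$$
F^\beta[W]=\beta^{-1}\max_{\rm agents}\sum_{j}D\big(\rho_{R_jB_j}\,\|\,\rho_{R_j}\otimes\gamma^\beta_{B_j}\big).
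$$
Here $B_j$ is the $j$th output and $R_j$ is the memory of an agent who controls the inputs. This can be strictly larger than the one-copy quantity proposed in [2] (Proposition 1).

Reversibility fails when the copies being formed may not signal to one another (Theorem 4). For a classical channel, the yield is the largest of the free energies of its outputs, while the cost can approach their sum.

### B. Outline

Section II introduces higher-order processes and their composition. Section III defines the free energy. Section IV treats distillation and formation and discusses earlier work. Section V evaluates the free energy of combs, and Section VI establishes irreversibility without order. We conclude in Section VII. The longer proofs are in the Appendix.

## II. Preliminaries

All systems are finite-dimensional, $0<\beta<\infty$, and distinct systems do not interact. The thermal state of $B$ is $\gamma_B=\gamma^\beta_B\propto e^{-\beta\widehat H_B}$. We write $D(\rho\|\sigma)$ for the Umegaki relative entropy, $\pi$ for the maximally mixed state, and $\|\cdot\|_p$ for Schatten norms. Processes are identified with their unnormalized Choi operators.

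*Types and testers.*— For a set $\mathsf K$ of positive semidefinite operators, let
$$
\mathsf K^*=\{X\ge0:\operatorname{tr}[XW]=1\ \text{for all }W\in\mathsf K\}.
$$
We call $\mathsf K$ a *type* if it consists of all positive semidefinite operators in its affine hull, and both $\mathsf K$ and $\mathsf K^*$ contain a positive definite operator. Then $\mathsf K$ is compact, $\mathsf K^*$ is a type, and $\mathsf K^{**}=\mathsf K$.

Elements of $\mathsf K$ are *processes*, and elements of $\mathsf K^*$ are *testers*. A *test* is an operator $\Lambda$ with $0\le\Lambda\le X$ for some tester $X$. It accepts $W$ with probability $\operatorname{tr}[\Lambda W]$. For Hermitian $G$ we have (cf. [12])
$$
\max_{\text{tests }\Lambda}\operatorname{tr}[\Lambda G]=\min\{\lambda\ge0:G\le\lambda Y,\ Y\in\mathsf K\}.\tag{1}
$$
Indeed, if $\{W_i\}$ is an affine basis of $\mathsf K$, the left side is a strictly feasible semidefinite program in $\Lambda,\Lambda'\ge0$ with constraints $\operatorname{tr}[(\Lambda+\Lambda')W_i]=1$. Its dual minimizes $\sum_iy_i$ subject to $\sum_iy_iW_i\ge G$ and $\sum_iy_iW_i\ge0$.

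*Composites.*— A *composite* of $\mathsf K_1,\dots,\mathsf K_n$ is a type $\mathsf L$ on the tensor product space such that $\mathsf L$ contains all products of processes and $\mathsf L^*$ contains all products of testers. Three examples are basic [8–10].

- The *non-signalling composite* $\mathsf K_1\otimes\dots\otimes\mathsf K_n$ is the smallest. It consists of the positive semidefinite affine combinations of product processes. For channels, these are exactly the channels with no signalling between different uses [7, 34].
- The *unrestricted composite* $\{X_1\otimes\dots\otimes X_n:X_i\in\mathsf K_i^*\}^*$ is the largest. For channels it contains all channels from the joint input to the joint output, which is the parallel setting of [1].
- The *chain* $\mathsf K_1\prec\dots\prec\mathsf K_n$ allows signalling only forwards. It consists of the $Y_n\ge0$ for which there are operators $Y_j$ on the first $j$ factors, with $Y_0=1$, such that
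$$
\operatorname{tr}_j[(\mathbb 1\otimes X)Y_j]=Y_{j-1}\quad\text{for all }X\in\mathsf K_j^*,\ 1\le j\le n.\tag{2}
$$

*Higher-order processes.*— Start from the types $\operatorname{St}(B)$ of states and repeatedly take duals and composites. This generates every type of the hierarchy [8], because the completely positive maps from $\mathsf K$ to $\mathsf K'$ form, up to a transposition, the unrestricted composite of $\mathsf K^*$ and $\mathsf K'$. Combs are the elements of chains of channel types, and superchannels are two-step combs. Process matrices [6] are the testers of non-signalling channels.

The system of a state is an output, and taking a dual exchanges inputs and outputs. By induction, $\mathbb 1_{\rm in}\otimes\omega_{\rm out}\in\mathsf K$ and $\omega_{\rm in}\otimes\mathbb 1_{\rm out}\in\mathsf K^*$ for all product states $\omega$, and hence for all states. The *absolutely thermal process* is
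$$
T=\mathbb 1_{\rm in}\otimes\gamma_{\rm out}\in\mathsf K.
$$
It is a replacer of the kind proposed in [2], with every emitted system thermal. It is positive definite, and it factorizes over composites.

*Ordered composites.*— Fix a decomposition $\mathsf K=\mathsf J_1\prec\dots\prec\mathsf J_k$ into steps. The choice $k=1$ is available for every type. A composite of $n$ copies of $\mathsf K$ is *ordered* if it contains a chain made of the $nk$ steps, listed in some order that respects the order within each copy. By Eq. (2), any such chain contains all product processes, and hence $\mathsf K^{\otimes n}$.

For every type, the chain $\mathsf K\prec\dots\prec\mathsf K$ and the unrestricted composite are ordered. For combs, every interleaving of the copies is ordered. So is the *synchronous composite*, in which the $j$th steps of all copies are merged into one step.

*Free operations and divergences.*— A *free operation* from $\mathsf K$ to $\mathsf K'$ is a completely positive map $\Theta$ with $\Theta(\mathsf K)\subseteq\mathsf K'$ and $\Theta(T)=T'$. Between channel types, these are the Gibbs preserving superchannels of [1]. We set
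$$
\begin{aligned}
\Delta[W,W']&=\max_{\Lambda}\operatorname{tr}[\Lambda(W-W')],\\
D[W\|T]&=\sup_{X\in\mathsf K^*}D\big(\sqrt XW\sqrt X\,\|\,\sqrt XT\sqrt X\big),\\
D_H^\varepsilon[W\|T]&=-\ln\min_\Lambda\{\operatorname{tr}[\Lambda T]:\operatorname{tr}[\Lambda W]\ge1-\varepsilon\},\\
D_\infty^\varepsilon[W\|T]&=\ln\min\{\mu:\widehat W\le\mu T,\ \widehat W\in\mathsf K,\ \Delta[W,\widehat W]\le\varepsilon\},
\end{aligned}
$$
where $\Lambda$ ranges over tests.

A completely positive map $\Theta$ from $\mathsf K$ to states equals $W\mapsto\sqrt XW\sqrt X$, with $X=\Theta^\dagger(\mathbb 1)$, followed by a channel. These quantities therefore do not increase under free operations. For channels, $\Delta$ is half the diamond distance. Our asymptotic statements hold for all $\varepsilon\in(0,1)$, so they are unchanged if one uses the purified distance as in [1].

## III. Higher-order free energy

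*Axioms.*— For processes of arbitrary type, the axioms of [1] on a function $f$ read as follows.

- **(A1)** $f$ does not increase under free operations.
- **(A2)** $f[\mathbb 1_{\rm in}\otimes\omega_{\rm out}]=\beta^{-1}D(\omega\|\gamma)$ for every state $\omega$.
- **(A3)** $f[W]\ge0$, with equality exactly when $W=T$.
- **(A4)** $f$ is uniformly continuous on each type.
- **(A5)** $f[W_1\otimes\dots\otimes W_n]=\sum_if[W_i]$ in every composite.
- **(A6)** $f$ is convex.

**Definition 1 (Free energy).** Let $W\in\mathsf K$, and let $\mathsf L_n$ be a composite of $n$ copies of $\mathsf K$ for each $n$. The free energy of $W$ is
$$
F^\beta[W]=\beta^{-1}\lim_{n\to\infty}\frac1nD[W^{\otimes n}\|T^{\otimes n}],\tag{3}
$$
where the divergence is evaluated in $\mathsf L_n$.

### A. Properties of the higher-order free energy

**Theorem 1.** *For every finite-dimensional higher-order process, the limit in Eq. (3) exists and is independent of the composites $\mathsf L_n$. The function $F^\beta$ satisfies (A1)–(A6). It is the smallest function satisfying (A1), (A2) and (A5).*

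The proof is in Appendix A.1.

As an example, suppose that all Hamiltonians are fully degenerate, and let $d_{\rm in},d_{\rm out}$ be the total input and output dimensions. The tester $\mathbb 1/d_{\rm in}$ and the inequality $W\le d_{\rm out}\|W\|_\infty T$ give
$$
\ln(d_{\rm in}d_{\rm out})-S(W/d_{\rm in})\le\beta F^\beta[W]\le\ln(d_{\rm out}\|W\|_\infty).
$$
Since $\operatorname{tr}W=d_{\rm in}$, we have $\beta F^\beta[W]\le\ln(d_{\rm in}d_{\rm out})$, with equality exactly when $W$ has rank one. In this case the quantum switch [7] has the same free energy as a unitary comb on the same systems.

## IV. Higher-order resource theory of athermality

We keep the golden unit $(\mathrm{id}_m,\mathcal R^\pi)$ of [1]. It is the $m$-dimensional identity channel with a fully degenerate output Hamiltonian, so its thermal process is the uniformly mixing channel $\mathcal R^\pi$.

**Definition 2 (Distillation and formation).** $\mathrm{Dist}^\varepsilon(W)$ is the largest $\ln m$ such that a free operation maps $W$ to within $\Delta$-distance $\varepsilon$ of $\mathrm{id}_m$. $\mathrm{Cost}^\varepsilon(W)$ is the smallest $\ln m$ such that a free operation maps $\mathrm{id}_m$ to within $\Delta$-distance $\varepsilon$ of $W$.

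The one-shot argument of [1] carries over to every type.

**Lemma 1.** *For $\varepsilon\in(0,1)$,*
$$
\mathrm{Dist}^\varepsilon(W)=\ln\big\lfloor e^{D_H^\varepsilon[W\|T]/2}\big\rfloor,\qquad
\mathrm{Cost}^\varepsilon(W)=\ln\big\lceil e^{D_\infty^\varepsilon[W\|T]/2}\big\rceil .
$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. The Bell test sends half of a maximally entangled state through a channel and projects onto the same state. It accepts $\mathrm{id}_m$ with certainty and $\mathcal R^\pi$ with probability $m^{-2}$. Also, $\mathcal Q=(m^2\mathcal R^\pi-\mathrm{id}_m)/(m^2-1)$ is a channel.

A distillation map followed by the Bell test is a test with $\operatorname{tr}[\Lambda W]\ge1-\varepsilon$ and $\operatorname{tr}[\Lambda T]=m^{-2}$. Conversely, take a test $\Lambda\le X$ with $\operatorname{tr}[\Lambda W]\ge1-\varepsilon$ and $\operatorname{tr}[\Lambda T]\le m^{-2}$. Mix it with $X$ until the last inequality is an equality. Producing $\mathrm{id}_m$ on acceptance and $\mathcal Q$ on rejection is then free and has error at most $\varepsilon$.

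A formation map satisfies $\Theta(\mathrm{id}_m)\le m^2T$, because $\Theta(\mathcal Q)\ge0$. Conversely, let $\widehat W\in\mathsf K$ with $\widehat W\le m^2T$. Perform the Bell test, and produce $\widehat W$ on acceptance and $(m^2T-\widehat W)/(m^2-1)\in\mathsf K$ on rejection. This map is free and sends $\mathrm{id}_m$ to $\widehat W$. ∎

For formation we must cut a process down to a multiple of $T$ without violating its causality constraints. We use the parallel sum $P:Q=P(P+Q)^{-1}Q$ of operators $P\ge0$ and $Q>0$ [28]. Completing the square gives
$$
P:Q\ \le\ GPG^\dagger+(\mathbb 1-G)Q(\mathbb 1-G)^\dagger\quad\text{for all operators }G,\tag{4}
$$
with equality at $G=Q(P+Q)^{-1}$. In particular, $0\le P:Q\le Q$.

**Lemma 2 (Causal truncation).** *Let $\mathsf C=\mathsf J_1\prec\dots\prec\mathsf J_N$ have thermal process $T=T_1\otimes\dots\otimes T_N$. Choose positive definite $X_j\in\mathsf J_j^*$. Let $d_j$ be the dimension of the $j$th factor, and put $\kappa=\max_jd_j\|X_j^{-1}\|_\infty\|T_j^{-1}\|_\infty$. For every $Y\in\mathsf C$ and $\mu>0$, there is $\widehat W\in\mathsf C$ with*
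$$
Y:\mu T\ \le\ \widehat W\ \le\ (1+N\kappa\mu)\,T .
$$

*Proof.* Let $Y_j$ be as in Eq. (2). Write $T_{\le j}=T_1\otimes\dots\otimes T_j$ and $Z_j=Y_j:\mu T_{\le j}$, so that $Z_0=\mu/(1+\mu)$.

For each $j$, let $G$ attain equality in Eq. (4) for $Z_{j-1}$, and extend it by the identity on the $j$th factor. Define
$$
U_j=GY_jG^\dagger+\mu(\mathbb 1-G)T_{\le j}(\mathbb 1-G)^\dagger .
$$
Equation (4) gives $U_j\ge Z_j$. Since $G$ acts only on earlier factors,
$$
\operatorname{tr}_j[(\mathbb 1\otimes X)U_j]=Z_{j-1}\quad\text{for all }X\in\mathsf J_j^*.
$$
Every $P\ge0$ satisfies $P\le d_j\operatorname{tr}_j[P]\otimes\mathbb 1$, as follows by averaging over the Weyl unitaries on the $j$th factor. Taking $X=X_j$, we obtain
$$
U_j\le\kappa Z_{j-1}\otimes T_j\le\kappa\mu T_{\le j}.
$$
Now set $\widehat W_0=1$ and
$$
\widehat W_j=U_j+(\widehat W_{j-1}-Z_{j-1})\otimes T_j .
$$
By induction, $Z_j\le\widehat W_j\le(1+j\kappa\mu)T_{\le j}$. Moreover, $\operatorname{tr}_j[(\mathbb 1\otimes X)\widehat W_j]=\widehat W_{j-1}$ for all $X\in\mathsf J_j^*$. Hence $\widehat W=\widehat W_N$ has the required properties. ∎

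The construction acts as a soft stopping rule. The process follows $Y$ until its athermality reaches about $\ln\mu$, and it is thermal from then on. Nothing is assumed about the causal structure inside a step.

**Theorem 2 (Asymptotic reversibility).** *Let $W\in\mathsf K$ be a finite-dimensional higher-order process, and let $\varepsilon\in(0,1)$.*

*(i) For every sequence of composites $\mathsf L_n$,*
$$
\lim_{n\to\infty}\frac1n\mathrm{Dist}^\varepsilon(W^{\otimes n})=\frac\beta2F^\beta[W].
$$
*At any higher rate, the distillation error tends to one exponentially.*

*(ii) For every sequence of ordered composites $\mathsf L_n$,*
$$
\lim_{n\to\infty}\frac1n\mathrm{Cost}^\varepsilon(W^{\otimes n})=\frac\beta2F^\beta[W].
$$
*At any higher rate, the formation error can be made exponentially small.*

The proof is in Appendix A.2.

Consider two athermal processes $W$ and $W'$ of any two types, with copies taken in ordered composites. Distillation followed by formation converts $W$ into $W'$ at every rate below $F^\beta[W]/F^\beta[W']$, and back at every rate below the reciprocal. Part (i) includes the non-signalling composite, whose testers may use the copies in an indefinite order. Such strategies do not increase the yield.

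### A. Remarks on earlier work

For channels, Theorem 2 recovers the reversibility theorem of [1], which rests on [14, 15]. Ref. [24] develops a conditional theory for bipartite channels.

Part (i) is a Stein lemma with a strong converse. Hirche [13] classified the strategies for discriminating networks and bounded their rates by several amortized divergences. For a thermal alternative, part (i) shows that synchronous strategies already attain the rate of the most general ones.

The strong converse for two arbitrary channels was proved in 2026 [16–19], and Zhu and Wang [19] include testers with indefinite causal order. We claim no novelty for the channel case. Our proof of part (i) adapts the amplitude-splitting argument of [16, 17, 19] to arbitrary types. It uses complex interpolation, which appears in related problems in [22, 23].

Part (ii) does not follow from a Stein lemma alone. Gour [20] showed that equipartition with trace-preserving smoothing can fail for a general reference channel; see [21] for a positive result about families of free channels. Lemma 2 supplies the missing step for higher-order types. It is analogous to Cuculescu's truncation of noncommutative martingales [29].

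Other higher-order thermodynamic theories choose different free objects. Milz et al. [25] characterize the transformations that preserve Gibbs preserving maps. Zambon and Adesso [26] study work extraction from combs when the inputs must be paid for. Our results concern the setting of [1], where inputs are free.

## V. Free energy of causally ordered processes

A $k$-step comb with inputs $A_j$ and outputs $B_j$ is realized by isometries $V_j:A_jE_{j-1}\to B_jE_j$, where $E_0$ is trivial and $E_k$ is discarded [4]. An *agent* prepares a pure state of $R_1A_1$ and, after each step $j<k$, applies an isometry $R_jB_j\to R_{j+1}A_{j+1}$. Let $\rho_{R_jB_j}$ be the state that the agent holds immediately after step $j$.

**Theorem 3 (Single-letter formula).** *For every finite-dimensional $k$-step comb $W$,*
$$
\beta F^\beta[W]=\max_{\rm agents}\sum_{j=1}^kD\big(\rho_{R_jB_j}\,\|\,\rho_{R_j}\otimes\gamma_{B_j}\big).\tag{5}
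$$
*Equivalently,*
$$
\beta F^\beta[W]=\max\sum_{j=1}^k\Big(S(B_j|E_j)_{\omega_j}-\operatorname{tr}[\omega_j\ln\gamma_{B_j}]\Big),\tag{6}
$$
*where $\omega_j=V_j\sigma_jV_j^\dagger$. The maximum in Eq. (6) is over states $\sigma_j$ of $A_jE_{j-1}$ satisfying $\operatorname{tr}_{A_j}\sigma_j=\operatorname{tr}_{B_{j-1}}\omega_{j-1}$ for $2\le j\le k$.*

The proof is in Appendix A.3. Equation (6) maximizes a concave function under linear constraints in fixed dimension. For $k=1$, Eq. (5) is the channel free energy of [1].

After division by $\beta$, the $j$th term of Eq. (5) is the work that [1] assigns to thermalizing $B_j$ while leaving $R_j$ locally intact. In a single run these contributions compete, since thermalizing or measuring $B_j$ disturbs the later steps. With many copies, each contribution can be certified by a gentle measurement. This difference makes the one-copy divergence nonadditive.

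**Proposition 1.** *There is a superchannel $W$ on qubits with degenerate Hamiltonians such that $D[W\|T]<\beta F^\beta[W]$. Consequently, $\beta^{-1}D[\,\cdot\,\|T]$ violates (A5).*

*Proof.* Let $A_1$ be trivial and fix $0<p<\frac12$. The first step prepares $|\psi\rangle=\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$ on $B_1M$ and keeps $M$. The second step measures $\{\psi,\mathbb 1-\psi\}$ on $A_2M$. It emits $|0\rangle$ on the first outcome and $\pi$ on the second.

An agent is an isometry $B_1\to R_2A_2$, and we may take $|R_2|=4$. Let $q$ be the probability of the outcome $\psi$. The first term of Eq. (5) is $\ln2-h_2(p)>0$, where $h_2$ is the binary entropy. By joint convexity the second term is at most $q\ln2$, and it equals $\ln2$ if the agent returns $B_1$ unchanged. Thus $\beta F^\beta[W]=2\ln2-h_2(p)$.

Let $\tau_{R_2}$ be the agent's memory state when it interacts with $T$. Its one-copy divergence is
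$$
D(\rho_{R_2B_2}\|\rho_{R_2}\otimes\pi)+D(\rho_{R_2}\|\tau_{R_2}).
$$
The last term is at most $\ln2-h_2(p)$ by data processing. For the sum to approach $\beta F^\beta[W]$, this term must approach its bound and $q$ must tend to one.

However, $\rho_{R_2}\ge q\,\phi$ for some pure state $\phi$. From $2p\,\pi\le\rho_{B_1}\le2\pi$ we also get $2p\,\tau_{R_2}\le\rho_{R_2}\le2\tau_{R_2}$. Hence $\operatorname{tr}[(\mathbb 1-\phi)\tau_{R_2}]\le(1-q)/2p$, and
$$
D(\rho_{R_2}\|\tau_{R_2})\le-\operatorname{tr}[\rho_{R_2}\ln\tau_{R_2}]\le2S(\tau_{R_2})\to0\quad\text{as }q\to1 .
$$
The two requirements are incompatible. ∎

## VI. Irreversibility without order among copies

Suppose that a battery is divided among $n$ laboratories. Each must then implement one use of a channel, without communicating with the others. Whatever non-signalling correlations they share, the resulting process lies in $\mathsf K^{\otimes n}$. Theorem 2(ii) does not apply to this composite, and its conclusion can fail by an arbitrarily large factor.

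**Theorem 4 (Irreversibility).** *Let $\mathcal N(\rho)=\sum_{a=1}^d\langle a|\rho|a\rangle\,\omega_a$, so that $\beta F^\beta[\mathcal N]=\max_aD(\omega_a\|\gamma)$. Evaluate the formation cost in the non-signalling composite.*

*(i) For every such channel and every $\varepsilon\in(0,1)$,*
$$
\limsup_{n\to\infty}\frac2n\mathrm{Cost}^\varepsilon(\mathcal N^{\otimes n})\le\sum_aD(\omega_a\|\gamma)\le d\,\beta F^\beta[\mathcal N].
$$

*(ii) For every $d\ge2$ and $\zeta>0$, there are a Hamiltonian with $d+1$ levels and states $\omega_a$ diagonal in its eigenbasis such that $\beta F^\beta[\mathcal N]\le1+\zeta$ and, for every $\varepsilon\in(0,1)$,*
$$
\liminf_{n\to\infty}\frac2n\mathrm{Cost}^\varepsilon(\mathcal N^{\otimes n})\ge d-\zeta .
$$

The proof is in Appendix A.4. In part (i), each laboratory stores one output for every possible input and wastes all but one. Part (ii) shows that this waste can be almost entirely unavoidable. In the example, input $a$ rarely excites level $a$, always with mean energy $\beta^{-1}$, and the levels lie at widely separated energies.

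## VII. Discussion

One additive free energy governs the athermality of finite-dimensional processes of every order under Gibbs preserving maps. Indefinite causal order, whether inside the process or in the strategy that uses it, leaves this law intact. Reversibility does depend on the device that forms the copies: passing information forwards between them suffices, and forbidding all signalling can be very costly.

We have not determined the exact non-signalling formation rate of a general process. We also have no entropic formula like Eq. (5) for types that are not combs. Finally, we use the largest class of free operations, so the question of [1] about thermal operations is not addressed here.

## Appendix A: Detailed Proofs

### 1. Proof of Theorem 1

For an operator $w$ on the Hilbert space of a type $\mathsf K$, define the norms
$$
N_0(w)=\max_{X\in\mathsf K^*}\|\sqrt Xw\|_2,\qquad N_1(w)=\|T^{-1/2}w\|_\infty .
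$$
By Eq. (1), $N_0(w)^2$ is the least $\lambda$ such that $ww^\dagger\le\lambda Y$ for some $Y\in\mathsf K$. Likewise, $N_1(w)^2$ is the least $\lambda$ such that $ww^\dagger\le\lambda T$. Thus $N_0\le N_1$.

Call a function *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic in its interior. For $0<\theta<1$, such a function obeys the Poisson formula
$$
f(\theta)=\int P_0(t)f(it)\,dt+\int P_1(t)f(1+it)\,dt,\qquad
P_j(t)=\frac{\sin\pi\theta}{2\big(\cosh\pi t-(-1)^j\cos\pi\theta\big)},\tag{A.1}
$$
where $\int P_0=1-\theta$ and $\int P_1=\theta$. Calderón's interpolation norm is
$$
N_\theta(w)=\inf\Big\{\max_{j=0,1}\sup_tN_j(f(j+it)):f\text{ admissible},\ f(\theta)=w\Big\}.
$$
Equation (A.1) gives $N_\theta\ge N_0$. We use two standard facts, valid for any two norms on a finite-dimensional complex space.

- **Duality** [30, Corollary 4.5.2]. The dual norm of $N_\theta$ is the interpolation norm of the dual norms of $N_0$ and $N_1$.
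- **Log-convexity**, a consequence of reiteration [30, Theorem 4.6.1]. For $0<\theta<\varphi\le1$,
$$
N_\theta(w)\le N_0(w)^{1-\theta/\varphi}N_\varphi(w)^{\theta/\varphi}.\tag{A.2}
$$

**Lemma 3.** *In every composite, $N_\theta(w_1\otimes\dots\otimes w_n)=\prod_iN_\theta(w_i)$.*

*Proof.* The norm $N_1$ is multiplicative on tensor products. The norm $N_0$ is submultiplicative because a composite contains all product processes. Taking tensor products of admissible functions proves "$\le$".

Represent functionals as $w\mapsto\operatorname{tr}[\xi w]$. The dual of $N_1$ is $\|\xi T^{1/2}\|_1$, which is multiplicative. The dual unit ball of $N_0$ is the convex hull of the operators $u\sqrt X$ with $\|u\|_2\le1$ and $X$ a tester. Products of testers are testers, so the dual of $N_0$ is submultiplicative. By duality and the same tensoring argument, the dual of $N_\theta$ is submultiplicative. Applying the product of norming functionals for the $w_i$ proves "$\ge$". ∎

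For a process $W$, put
$$
r_\theta(W)=\frac2\theta\ln N_\theta(\sqrt W),\qquad r(W)=\inf_{0<\theta<1}r_\theta(W).
$$
Since $N_0(\sqrt W)=1$, we have $r_\theta\ge0$, and Eq. (A.2) shows that $r_\theta\downarrow r$ as $\theta\downarrow0$. By Lemma 3, $r$ is additive in every composite. Write $W_n=W^{\otimes n}$, $T_n=T^{\otimes n}$ and $w_n=\sqrt{W_n}$.

**Lemma 4.** *Fix any sequence of composites.*

*(a) For each $s>r(W)$ there is $c>0$ such that, with $\delta_n=e^{-cn}$, one can write*
$$
w_n=a+b,\qquad N_1(a)\le\delta_ne^{ns/2},\qquad N_0(b)\le\delta_n .
$$
*Every test with $\operatorname{tr}[\Lambda T_n]\le e^{-ns}$ has $\operatorname{tr}[\Lambda W_n]\le4\delta_n^2$.*

*(b) For each $\varepsilon\in(0,1)$, $\lim_n\frac1nD_H^\varepsilon[W_n\|T_n]=r(W)$.*

*Proof.* (a) Choose $\theta$ with $r_\theta<s$, and let $c=\theta(s-r_\theta)/2$. By Lemma 3, there is an admissible $f$ with $f(\theta)=w_n$ whose boundary norms are at most $e^{n\theta r_\theta/2}/\max\{\theta,1-\theta\}$. Apply Eq. (A.1) to $e^{ns(z-\theta)/2}f(z)$. Let $b$ be the integral over $\operatorname{Re}z=0$ and $a$ the integral over $\operatorname{Re}z=1$. The stated norm bounds follow. For any test,
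$$
\sqrt{\operatorname{tr}[\Lambda W_n]}=\|\sqrt\Lambda\,w_n\|_2\le N_1(a)\sqrt{\operatorname{tr}[\Lambda T_n]}+N_0(b),
$$
which proves the last assertion.

(b) Part (a) bounds the limit superior by $r$. For the other direction, suppose that $s<r$ and $D_H^\varepsilon[W_n\|T_n]\le ns$ for infinitely many $n$. For these $n$, every test satisfies
$$
\operatorname{tr}[\Lambda(W_n-e^{ns}T_n)]\le1-\varepsilon .
$$
By Eq. (1), $W_n\le e^{ns}T_n+(1-\varepsilon)Y$ for some process $Y$.

An inequality $ww^\dagger\le P+Q$ with $P,Q\ge0$ implies $w=\sqrt P\,C_1+\sqrt Q\,C_2$ for contractions $C_1,C_2$. Hence $w_n=a+b$ with
$$
N_1(a)\le e^{ns/2},\qquad N_0(b)\le q:=\sqrt{1-\varepsilon},\qquad N_0(a)\le2 .
$$
Fix $x>0$ and $\varphi\in(0,1)$, and let $\theta=2x/n$, which is less than $\varphi$ for large $n$. Equation (A.2) gives $N_\theta(a)\le2e^{xs}$ and
$$
N_\varphi(b)\le N_\varphi(w_n)+N_\varphi(a)\le3e^{n\varphi r_\varphi/2}.
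$$
Applying Eq. (A.2) to $b$, we obtain
$$
e^{xr}\le N_\theta(w_n)\le2e^{xs}+q^{1-\theta/\varphi}\,3^{\theta/\varphi}e^{xr_\varphi}.
$$
Let $n\to\infty$ along the subsequence, and then let $\varphi\downarrow0$. This gives $(1-q)e^{xr}\le2e^{xs}$ for every $x>0$, contradicting $s<r$. ∎

*Proof of Theorem 1.* Fix a tester $X$ and use $X^{\otimes n}$. The quantum Stein lemma for states [32] and Lemma 4(b) give $D[W\|T]\le r(W)$. This holds for every type, so applying it to $W_n\in\mathsf L_n$ gives $D[W_n\|T_n]\le nr(W)$. Data processing gives $D\ge(1-\varepsilon)D_H^\varepsilon-\ln2$. Using Lemma 4(b) and letting $\varepsilon\downarrow0$, we conclude that
$$
\beta F^\beta[W]=r(W)=\sup_n\frac1nD[W_n\|T_n]\tag{A.3}
$$
for every sequence of composites. We now check the axioms.

(A1) If $\Theta$ is free, then $\Theta^{\otimes n}$ is free between the non-signalling composites. Monotonicity of $D$ gives the claim.

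(A2) The maps $\omega\mapsto\mathbb 1_{\rm in}\otimes\omega$ and $W\mapsto\operatorname{tr}_{\rm in}[W]/d_{\rm in}$ are free. The claim follows from (A1) and the additivity of $D$ on states.

(A3) Use $n=1$ in Eq. (A.3), with a positive definite tester.

(A4) The function $r$ is an infimum of continuous functions of $W$, so it is upper semicontinuous. By Eq. (A.3) it is also a supremum, over $n$ and over testers, of lower semicontinuous functions. It is therefore continuous, and uniformly so because $\mathsf K$ is compact.

(A5) This is the additivity of $r$.

(A6) Let $W=\sum_xp_xW^{(x)}$. Convexity of $D$, the bound $D\le r$, and additivity give
$$
D[W_n\|T_n]\le\sum_{x_1,\dots,x_n}p_{x_1}\cdots p_{x_n}\sum_ir(W^{(x_i)})=n\sum_xp_x\,r(W^{(x)}).
$$

Finally, let $f$ satisfy (A1), (A2) and (A5). For a tester $X$, the state $\sigma=\sqrt XT_n\sqrt X$ is thermal for the Hamiltonian $-\beta^{-1}\ln\sigma$ on its support. Conjugation by $\sqrt X$ is thus a free operation. It follows that $n\beta f[W]\ge D[W_n\|T_n]$ for all $n$, so $f\ge F^\beta$. ∎

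### 2. Proof of Theorem 2

Part (i) follows from Lemma 1, Lemma 4 and Eq. (A.3). For the exponential statement, apply Lemma 4(a) to the distillation map followed by the Bell test.

For the lower bound in part (ii), let $\widehat W\le\mu T_n$ and $\Delta[W_n,\widehat W]\le\varepsilon$. Put $\varepsilon'=(1-\varepsilon)/2$. A test that accepts $W_n$ with probability at least $1-\varepsilon'$ accepts $\widehat W$ with probability at least $\varepsilon'$. Therefore $\ln\mu\ge D_H^{\varepsilon'}[W_n\|T_n]+\ln\varepsilon'$, and Lemmas 1 and 4(b) give the bound.

For the upper bound, let $\mathsf C_n$ be a chain of the $nk$ steps with $\mathsf K^{\otimes n}\subseteq\mathsf C_n\subseteq\mathsf L_n$. Its constant $\kappa$ in Lemma 2 can be chosen independently of $n$.

Fix $s>\beta F^\beta[W]$ and put $\mu=e^{ns}$. Apply Lemma 4(a) in $\mathsf K^{\otimes n}$, writing $\delta=\delta_n$. We get $w_n=a+b$ with
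$$
aa^\dagger\le\delta^2\mu T_n,\qquad bb^\dagger\le\delta^2Y',\qquad Y'\in\mathsf K^{\otimes n}.
$$
Since $a=w_n-b$, we also have
$$
aa^\dagger\le(1+\delta)W_n+(1+\delta^{-1})bb^\dagger\le(1+\delta)^2Y,\qquad Y=\frac{W_n+\delta Y'}{1+\delta}\in\mathsf C_n .
$$
Let $G$ attain equality in Eq. (4) for $Y:\mu T_n$. The two bounds on $aa^\dagger$ and the Cauchy–Schwarz inequality give
$$
Y:\mu T_n\ \ge\ \frac{Gaa^\dagger G^\dagger}{(1+\delta)^2}+\frac{(\mathbb 1-G)aa^\dagger(\mathbb 1-G)^\dagger}{\delta^2}\ \ge\ \frac{aa^\dagger}{(1+\delta)^2+\delta^2}.
$$
Lemma 2 now provides $\widehat W\in\mathsf C_n\subseteq\mathsf L_n$ with
$$
(1+2\delta)^{-2}aa^\dagger\le\widehat W\le(1+nk\kappa e^{ns})\,T_n .
$$
For every test of $\mathsf L_n$,
$$
\sqrt{\operatorname{tr}[\Lambda W_n]}\le\|\sqrt\Lambda a\|_2+\|\sqrt\Lambda b\|_2\le\sqrt{\operatorname{tr}[\Lambda\widehat W]}+3\delta .
$$
Thus $\Delta[W_n,\widehat W]\le6\delta_n$. By the construction in Lemma 1, $\widehat W$ can be formed at asymptotic rate $s/2$. The error is exponentially small, and $s>\beta F^\beta[W]$ was arbitrary. ∎

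### 3. Proof of Theorem 3

Every completely positive map from combs to states is realized by an agent followed by a channel [4, 5]. Hence $D[W\|T]$ is the supremum, over agents, of the relative entropy between the two final states. Also, every interactive procedure that ends by accepting or rejecting is a test.

*Equality of the two maxima.* After step $j$ the state of $R_jB_jE_j$ is pure, so
$$
D(\rho_{R_jB_j}\|\rho_{R_j}\otimes\gamma_{B_j})=S(B_j|E_j)-\operatorname{tr}[\rho_{B_j}\ln\gamma_{B_j}].
$$
An agent does not act on $E_{j-1}$, so the states $\sigma_j$ that it produces obey the constraints of Eq. (6). Conversely, these constraints say that purifications of $\omega_{j-1}$ and $\sigma_j$ have the same marginal on $E_{j-1}$. For $R_j$ large enough, they are related by an isometry $R_{j-1}B_{j-1}\to R_jA_j$. Every feasible sequence therefore comes from an agent.

Denote the common value of the two maxima by $\Phi[W]$. It is attained because the feasible set in Eq. (6) is compact.

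*Upper bound.* An agent interacting with $T$ holds a state $\tau_{R_j}\otimes\gamma_{B_j}$ after step $j$. We have
$$
D(\rho_{R_jB_j}\|\tau_{R_j}\otimes\gamma_{B_j})=D(\rho_{R_jB_j}\|\rho_{R_j}\otimes\gamma_{B_j})+D(\rho_{R_j}\|\tau_{R_j}).
$$
The last term vanishes for $j=1$. For $j>1$, data processing bounds it by the left side at step $j-1$. Iterating gives $D[W\|T]\le\Phi[W]$.

Apply this to $W^{\otimes n}$ in the synchronous composite, realized by the isometries $V_j^{\otimes n}$. The one-copy marginals of a feasible sequence for Eq. (6) are feasible for $W$. The terms involving $\ln\gamma$ add over the copies, and strong subadditivity gives
$$
S(B_j^n|E_j^n)\le\sum_{i=1}^nS(B_{j,i}|E_{j,i}).
$$
Thus $\Phi[W^{\otimes n}]\le n\Phi[W]$, and Theorem 1 yields $\beta F^\beta[W]\le\Phi[W]$.

*Lower bound.* We use the two-projector test of [33] once in each round. Fix an optimal agent and $\eta>0$. Write
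$$
\rho_j=\rho_{R_jB_j},\qquad\nu_j=\rho_{R_j}\otimes\gamma_{B_j},\qquad D_j=D(\rho_j\|\nu_j).
$$
Let $\Pi_j$ be the spectral projector of $\rho_j^{\otimes n}$ for eigenvalues at least $e^{-n(S(\rho_j)+\eta)}$. Let $\Pi'_j$ be the spectral projector of $\nu_j^{\otimes n}$ for eigenvalues at most $e^{-n(S(\rho_j)+D_j-\eta)}$. Then
$$
\Pi_j\Pi'_j\,\nu_j^{\otimes n}\,\Pi'_j\Pi_j\le e^{-n(S(\rho_j)+D_j-\eta)}\Pi_j\le e^{-n(D_j-2\eta)}\rho_j^{\otimes n}.\tag{A.4}
$$
Run $n$ copies of the agent synchronously. After round $j$, measure $\Pi_j'$ and then $\Pi_j$. Accept if all $2k$ projections succeed.

By the law of large numbers, both projectors have probability tending to one in $\rho_j^{\otimes n}$. Under $W^{\otimes n}$, each projection therefore changes the undisturbed global state vector by $o(1)$ in norm. By the triangle inequality, the acceptance probability tends to one.

Under $T$, the state after the first step is $\nu_1$. The evolution from $R_{j-1}B_{j-1}$ to $R_jB_j$ is a channel that maps $\rho_{j-1}$ to $\nu_j$. By Eq. (A.4) and induction, the unnormalized state that passes the first $j$ rounds under $T^{\otimes n}$ is at most
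$$
e^{-n\sum_{i\le j}(D_i-2\eta)}\rho_j^{\otimes n}.
$$
The test thus accepts $T^{\otimes n}$ with probability at most $e^{-n(\Phi[W]-2k\eta)}$. Lemma 4(b) and Eq. (A.3) give $\beta F^\beta[W]\ge\Phi[W]-2k\eta$. Let $\eta\downarrow0$. ∎

### 4. Proof of Theorem 4

Theorem 3 with $k=1$ and joint convexity give $\beta F^\beta[\mathcal N]=\max_aD(\omega_a\|\gamma)$.

(i) Given a state of $d$ output registers, measure the input and emit register $a$ on outcome $a$. This defines a free operation from states to channels that sends $\omega_1\otimes\dots\otimes\omega_d$ to $\mathcal N$. Its $n$th tensor power is free with values in $\mathsf K^{\otimes n}$. Theorem 2(ii), applied to states, proves the bound.

(ii) *The channel.* Fix $0<\eta<\frac12$ and numbers $1<\ell_1<\dots<\ell_d$, to be chosen at the end. On the levels $0,1,\dots,d$, let
$$
\beta\widehat H=\sum_{a=1}^d\ell_a|a\rangle\langle a|,\qquad
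\omega_a=(1-\ell_a^{-1})|0\rangle\langle0|+\ell_a^{-1}|a\rangle\langle a| .
$$
The thermal probabilities satisfy $\gamma(a)\le e^{-\ell_a}$ for $a\ge1$, and
$$
\beta F^\beta[\mathcal N]\le1+\sum_ae^{-\ell_a}.\tag{A.5}
$$
Let $\widehat W\in\mathsf K^{\otimes n}$ be within distance $\varepsilon$ of $\mathcal N^{\otimes n}$, with $\widehat W\le\mu_nT^{\otimes n}$. Its diagonal entries form a classical channel $Q(b^n|a^n)$ satisfying $Q(b^n|a^n)\le\mu_n\prod_i\gamma(b_i)$. This channel is an affine combination of product channels.

*A generating function.* Define
$$
\phi_a(z)=(1-\eta)\,e^{\eta\ell_az^2}\big(e^{(1-2\eta)\ell_az}-1\big).
$$
For numbers $c_a$ with $\sum_ac_a=1$, set
$$
\Psi(z)=\sum_{a^n,b^n}Q(b^n|a^n)\prod_{i=1}^n\big(c_{a_i}+\phi_{a_i}(z)\,\delta_{b_i,a_i}\big).
$$
For a product channel $\prod_iQ_i$, this expression equals $\prod_i\big(1+\sum_a\phi_a(z)Q_i(a|a)\big)$. By linearity, $\Psi$ does not depend on the $c_a$, so we may choose them separately at each $z$. This is the only use of the non-signalling condition.

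The function $\Psi$ is admissible. Hirschman's inequality [31] states that, with the kernels of Eq. (A.1),
$$
\ln|\Psi(\theta)|\le\int P_0(t)\ln|\Psi(it)|\,dt+\int P_1(t)\ln|\Psi(1+it)|\,dt.\tag{A.6}
$$
We estimate its three terms.

*The line $\operatorname{Re}z=1$.* Take $c_a=1/d$. Since $|\phi_a(1+it)|\le2e^{(1-\eta)\ell_a}$,
$$
|\Psi(1+it)|\le\mu_n\Big(1+\sum_a\gamma(a)|\phi_a(1+it)|\Big)^n\le\mu_ne^{n\alpha_1},\qquad\alpha_1=2\sum_ae^{-\eta\ell_a}.
$$
The second integral in Eq. (A.6) is therefore at most $\theta(\ln\mu_n+n\alpha_1)$.

*The line $\operatorname{Re}z=0$.* Put $\chi_a=e^{-\eta\ell_at^2}$ and $u_a=(1-\eta)\chi_a$. We have
$$
\sum_a\chi_a\prod_{a'>a}(1-\chi_{a'})=1-\prod_a(1-\chi_a)\le1 .
$$
We can thus choose real $c_a$, summing to one, with
$$
c_a\ge\frac\eta d+u_a\prod_{a'>a}(1-\chi_{a'}).
$$
In particular, $u_a-c_a\le\sum_{a'>a}\chi_{a'}$. Writing $y_a=(1-2\eta)\ell_at$, we find
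$$
|c_a+\phi_a(it)|^2=c_a^2+2u_a(u_a-c_a)(1-\cos y_a)\le c_a^2+\ell_a^2t^2\sum_{a'>a}\chi_{a'} .
$$
Use $\sqrt{c^2+x}\le c+x/2c$, the bound $c_a\ge\eta/d$, and $\sum_{b^n}Q(b^n|a^n)=1$. They give
$$
|\Psi(it)|\le\Big(\sum_a\max\{c_a,|c_a+\phi_a(it)|\}\Big)^n\le\exp\Big(\frac{nd\,t^2}{2\eta}\sum_{a<a'}\ell_a^2e^{-\eta\ell_{a'}t^2}\Big).
$$
Since $P_0(t)\le\theta/(\pi t^2)$, Gaussian integration bounds the first integral in Eq. (A.6) by $n\theta\alpha_0$, where
$$
\alpha_0=d\,\eta^{-3/2}\sum_{a<a'}\ell_a^2\,\ell_{a'}^{-1/2}.
$$

*The point $z=\theta$.* Take $c_a=1/d$ again. Then $\Psi(\theta)$ is the expectation of the positive random variable
$$
\Xi=\prod_i\big(1+d\,\phi_{a_i}(\theta)\,\delta_{b_i,a_i}\big),
$$
where the inputs are independent and uniform and the outputs are drawn from $Q$. For the ideal channel, $\frac1n\ln\Xi$ converges in probability to
$$
g(\theta)=\frac1d\sum_a\ell_a^{-1}\ln\big(1+d\,\phi_a(\theta)\big).
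$$
The ideal and actual distributions differ by at most $\varepsilon$ in total variation. For each $\xi>0$, it follows that
$$
\Psi(\theta)\ge(1-\varepsilon-o(1))\,e^{n(g(\theta)-\xi)}.
$$

*Conclusion.* Inserting the three estimates into Eq. (A.6) gives
$$
\liminf_n\frac1n\ln\mu_n\ge\frac{g(\theta)}\theta-\alpha_0-\alpha_1 .
$$
As $\theta\downarrow0$, the ratio $g(\theta)/\theta$ tends to $\sum_a\phi_a'(0)/\ell_a=d(1-\eta)(1-2\eta)$. By Lemma 1,
$$
\liminf_n\frac2n\mathrm{Cost}^\varepsilon(\mathcal N^{\otimes n})\ge d(1-\eta)(1-2\eta)-\alpha_0-\alpha_1 .
$$
First choose $\eta$ with $3d\eta\le\zeta/2$. Then choose $\ell_1,\dots,\ell_d$ successively, each large enough that in the end $\alpha_0+\alpha_1\le\zeta/2$. The right side is then at least $d-\zeta$, and Eq. (A.5) gives $\beta F^\beta[\mathcal N]\le1+\zeta$. None of these choices depends on $\varepsilon$. ∎
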